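# Rectifiability and porosity of the set of ill-posed problems in linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider problems with $l$ linear criteria on a closed convex set $Z\subset\mathbb R^N$. A problem is called well-posed if the efficient sets of nearby problems converge, in the sense of Kuratowski, to the closure of its efficient set. For every fixed $Z$ we prove that the ill-posed criteria lie on countably many Lipschitz hypersurfaces, apart from a set of $\sigma$-finite $(Nl-2)$-dimensional Hausdorff measure. This additional set can be omitted for all $Z$ exactly when $l=1$, $N\le 3$ or $l\ge N$. In these three cases the covering also holds for the consistent problems when the constraints of a continuous semi-infinite system are perturbed too. For every other pair $(N,l)$ we construct a fixed feasible set whose ill-posed criteria do not even form a $\sigma$-porous set.

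KEY WORDS Linear vector semi-infinite optimization, Kuratowski convergence, well-posedness, Lipschitz hypersurface, $\sigma$-porosity.

## 1 Introduction

Conditions for the continuity of the efficient set at a given problem have been found by many authors, see for instance [1,2,3]. For linear semi-infinite problems Todorov [4] proved that Kuratowski continuity is generic in the sense of Baire category. For the weakly efficient sets he allowed all the data to vary. For the efficient sets he varied only the criteria, and he assumed that there are at least as many criteria as variables and that the feasible set has the property $(P^*)$ of Wegmann [5].

These theorems do not describe the remaining problems. For one criterion a description is known. By a theorem of Zajíček [6], the linear functionals with more than one minimizer on a compact convex set lie on countably many Lipschitz (even delta-convex) hypersurfaces. We ask whether the Kuratowski discontinuities of the efficient sets have the same structure. It turns out that for at least two criteria and at least four variables, Todorov's restriction on the number of criteria is exactly the dividing line.

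Let us fix the notation. By $|\cdot|$ we denote the Euclidean norm and by $\mathbb B(x,r)$ a closed ball. The criteria are the rows $p_1,\dots,p_l$ of a matrix $P\in\mathbb R^{l\times N}$, and $\|P\|=\max_i|p_i|$. Let $Z\subset\mathbb R^N$ be nonempty, closed and convex. A point $y\in Z$ *dominates* $x\in Z$ if $Py\le Px$ coordinatewise. It does so *strictly* if all $l$ inequalities are strict.

**Definition 1.1** *A point $x\in Z$ is efficient if $Py=Px$ for every $y$ dominating it. It is weakly efficient if no point dominates it strictly. The sets of these points are denoted by $F$ and $FW$.*

We study two kinds of perturbations. In the first, $Z$ is fixed and the parameter is $\sigma=P$. In the second, $T$ is a nonempty compact Hausdorff space, the parameter is
$$\sigma=(B,b,P)\in\Theta=C(T)^N\times C(T)\times\mathbb R^{l\times N},$$
the norm is the sum of the uniform norms and $\|P\|$, and the feasible set is
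$$Z(\sigma)=\{x:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$

For a sequence of sets $A_n$, let $Li\,A_n$ and $Ls\,A_n$ be the sets of all limits and of all subsequential limits of points $x_n\in A_n$. We write $A_n\to A$ if both equal $A$.

**Definition 1.2** *The problem $\sigma$ is well-posed if $F(\sigma_n)\to\overline{F(\sigma)}$ whenever $\sigma_n\to\sigma$. Otherwise it is ill-posed.*

The closure appears because Kuratowski limits are closed. When $F(\sigma)$ is closed, this is the continuity considered in [4]. We write $D(Z)$ for the set of ill-posed $P$ when $Z$ is fixed. We write $D_T$ for the set of ill-posed $\sigma\in\Theta$ with $Z(\sigma)\ne\emptyset$.

**Definition 1.3** *A Lipschitz hypersurface in a Banach space $H\oplus\mathbb Rv$, where $H$ is a closed hyperplane, is a set $\{h+\psi(h)v:h\in H\}$ with $\psi$ Lipschitz.*

**Definition 1.4** *A set $A$ is porous at $a$ if there are $c>0$ and points $a_i\to a$, $a_i\ne a$, such that the balls $\mathbb B(a_i,c|a_i-a|)$ miss $A$. It is porous if it is porous at each of its points, and $\sigma$-porous if it is a countable union of porous sets.*

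Lipschitz hypersurfaces are porous. Definition 1.4 is weaker than the uniform porosity usual in optimization [7], so our negative result applies to that notion as well.

We prove that $D(Z)$ always lies on countably many Lipschitz hypersurfaces, up to a set of $\sigma$-finite measure $\mathcal H^{Nl-2}$. If
$$l=1,\qquad\text{or}\qquad N\le3,\qquad\text{or}\qquad l\ge N,\tag{1}$$
then the hypersurfaces alone cover $D(Z)$, and also $D_T$ (Theorems 3.2 and 3.3). If (1) fails, there is a $Z$ for which $D(Z)$ is not $\sigma$-porous (Theorem 4.3).

Besides [4] and [6], the closest results known to us are of two kinds. Closed-valued semialgebraic maps are continuous outside a set of smaller dimension [8], but we make no such assumption on $Z$. For an arbitrary convex body, Ewald, Larman and Rogers [9] and Zalgaller [10] estimated the measure of the set of directions along which the boundary contains segments or balls. These are estimates of size, and they provide no hypersurfaces. Pavlica and Zajíček [11] showed that already in $\mathbb R^3$ the directions of segments need not lie on countably many simple arcs with half-tangents. Our hypersurfaces come from the fact that not every segment causes a Kuratowski discontinuity. One which does can be given an orientation.

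Section 2 contains the local analysis of an ill-posed problem, Section 3 the covering theorems, and Section 4 the example.

## 2 Properties of the ill-posed problems

A *weight* is a vector $\lambda\in\mathbb R^l_+$ whose coordinates sum to $1$. We use the scalarization theorem [1]: a point is weakly efficient if and only if it minimizes $\langle P^\top\lambda,\cdot\rangle$ on $Z$ for some weight $\lambda$. If all $\lambda_i>0$, the minimizers are efficient.

To treat both kinds of perturbations together, let $\Omega$ be an open subset of a Banach space. Let $Z_\omega$, $\omega\in\Omega$, be nonempty closed convex sets with the following property.

**(L)** For every $\omega_0\in\Omega$ and $R>0$ there is $\kappa$ such that $\operatorname{dist}(x,Z_{\omega'})\le\kappa\|\omega-\omega'\|$ for all $\omega,\omega'$ near $\omega_0$ and all $x\in Z_\omega\cap\mathbb B(0,R)$.

In particular $\omega_n\to\omega$ implies $Z_{\omega_n}\to Z_\omega$. The parameter is now $\sigma=(\omega,P)$, with the sum norm. A fixed feasible set corresponds to $\Omega=\{0\}$.

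Property (L) also holds on the open set of pairs $\omega=(B,b)$ satisfying the Slater condition. Indeed, near $\omega_0$ some point $\bar x$ satisfies all the constraints with a margin $c>0$. A point $x\in Z_\omega\cap\mathbb B(0,R)$ violates the constraints of $\omega'$ by at most $\theta=(R+1)\|\omega-\omega'\|$. Hence $x+\frac{\theta}{\theta+c}(\bar x-x)\in Z_{\omega'}$.

The first lemma shows that $F$ and $FW$ have the same discontinuities. Its proof uses the familiar dilation of the ordering cone [12].

**Lemma 2.1** *If $\sigma_n\to\sigma$, then $Ls\,FW(\sigma_n)\subset FW(\sigma)$. The problem $\sigma$ is well-posed if and only if $FW(\sigma_n)\to FW(\sigma)$ for every $\sigma_n\to\sigma$. In this case $\overline{F(\sigma)}=FW(\sigma)$.*

Proof: Let $x_n\in FW(\sigma_n)$ tend to $x$ along a subsequence. If $y$ strictly dominated $x$, then points $y_n\in Z_{\omega_n}$ tending to $y$ would strictly dominate $x_n$ for large $n$. This proves the first claim.

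Let $J$ be the $l\times l$ matrix with all entries $1/l$, and put $A_n=(nI+J)/(n+1)$. Then $A_n$ is invertible, $A_n\to I$, and $A_n^\top$ sends weights to positive weights. Therefore
$$FW(\omega,A_nP)\subset F(\omega,P)\qquad\text{for all }(\omega,P).\tag{2}$$

Suppose that $FW$ is Kuratowski continuous at $\sigma$. The inclusions $FW(\omega_n,A_nP_n)\subset F(\sigma_n)\subset FW(\sigma_n)$ give $F(\sigma_n)\to FW(\sigma)$. The constant sequence shows that this limit is $\overline{F(\sigma)}$.

Conversely, let $\sigma$ be well-posed. By (2), $FW(\sigma)\subset F(\omega,A_n^{-1}P)$, and so $FW(\sigma)\subset\overline{F(\sigma)}$. Hence $FW(\sigma)\subset Li\,F(\sigma_n)\subset Li\,FW(\sigma_n)$ for every $\sigma_n\to\sigma$. $\diamond$

We say that $x\in FW(\sigma)$ is *lost* at $\sigma$ if there are $\varepsilon>0$ and $\sigma_n\to\sigma$ with $FW(\sigma_n)\cap\mathbb B(x,\varepsilon)=\emptyset$. By Lemma 2.1, $\sigma$ is ill-posed exactly when some point is lost at it.

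**Definition 2.2** *The problem $\sigma=(\omega,P)$ is one-sided if there are $x\in FW(\sigma)$, $\xi\in\mathbb R^N$ and $\eta,\delta,R>0$ with the following property. Every $y\in Z_\omega\cap\mathbb B(x,\eta)$ is dominated by some $y'\in Z_\omega\cap\mathbb B(0,R)$ with $\langle\xi,y'-y\rangle\ge\delta$.*

The last step of the next proof is the standard argument with an exterior cone. Compare its use for cone-monotone functions in [13].

**Lemma 2.3** *The one-sided problems lie on countably many Lipschitz hypersurfaces.*

Proof: Let $\sigma$ be one-sided. Halving $\delta$, we may assume that $\xi$ is rational. Choose a ball $U$ with rational centre and radius such that $x\in U\subset\mathbb B(x,\eta/2)$. Let $v=(0,Q)$, where all rows of $Q$ equal $-\xi$. We claim that for some integer $k$,
$$FW(\sigma')\cap U=\emptyset\quad\text{whenever}\quad 0<t\le1/k,\quad\|\sigma'-\sigma-tv\|\le t/k.\tag{3}$$

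Let $k$ be large, let $\sigma'=(\omega',P')$ be as in (3), and let $u\in Z_{\omega'}\cap U$. By (L) there is $y\in Z_\omega$ with $|y-u|\le\kappa t/k\le\eta/2$. Take $y'$ from Definition 2.2, and then $u'\in Z_{\omega'}$ with $|u'-y'|\le\kappa t/k$. With a constant $C$ independent of $t$, $k$ and $u$, we have for every $i$
$$\langle p_i',u'-u\rangle\le\langle p_i-t\xi,y'-y\rangle+Ct/k\le-t\delta+Ct/k<0.$$
Thus $u\notin FW(\sigma')$, which proves (3).

There are countably many triples $(U,\xi,k)$. Fix one, and consider the problems $\sigma$ which satisfy (3) and $FW(\sigma)\cap U\ne\emptyset$. Write them as $h+sv$, with $h$ in a fixed closed hyperplane complementary to $v$. Divide them into countably many classes according to the integer part of $ks$.

If $h+sv$ and $h'+s'v$ are in the same class and $s'>s$, then (3) with $t=s'-s$ forces $\|h'-h\|>t/k$. Each class is therefore the graph of a $k$-Lipschitz function on a subset of the hyperplane. This function has a Lipschitz extension to the whole hyperplane. $\diamond$

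**Lemma 2.4** *Let $x$ be lost at $\sigma=(\omega,P)$, and let $\Phi=\{y\in Z_\omega:Py=Px\}$.*

*(a) If $\operatorname{rank}P=N$, then $\sigma$ is one-sided.*

*(b) Suppose that $x$ minimizes $\langle P^\top\lambda,\cdot\rangle$ on $Z_\omega$ for a positive weight $\lambda$. Then $\Phi\ne\{x\}$. If moreover $l=1$ or $\dim\Phi=1$, then $\sigma$ is one-sided.*

Proof: Take $\varepsilon$ and $\sigma_n=(\omega_n,P_n)$ from the definition of a lost point. Put
$$K=Z_\omega\cap\mathbb B(x,2\varepsilon),\qquad K_n=Z_{\omega_n}\cap\mathbb B(x,2\varepsilon).$$
The points of $K$ interior to the ball are dense in $K$, so $K_n\to K$. We may assume that all $K_n$ are nonempty.

For $v\in\mathbb R^l$ let $S(v)$ be the set of minimizers of $y\mapsto\max_i(Py-v)_i$ on $K$. Define $S_n(v)$ in the same way from $P_n$ and $K_n$. These sets are nonempty, compact and convex, and each map $S_n$ has a closed graph. We use three further facts.

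1. If $n_j\to\infty$, $v_j\to v$ and $y_j\in S_{n_j}(v_j)$, then all cluster points of $(y_j)$ belong to $S(v)$. This follows from $K_n\to K$ and $P_n\to P$.
2. If $y\in K$, then every point of $S(Py)$ dominates $y$, since the minimal value is at most $0$.
3. $S_n(v)$ misses $\mathbb B(x,\varepsilon)$. Indeed, a point of $S_n(v)$ is not strictly dominated in $K_n$. If it lay in $\mathbb B(x,\varepsilon)$, by convexity it would not be strictly dominated in $Z_{\omega_n}$ either.

Taking a cluster point of points of $S_n(Py)$, we see that
$$\text{every }y\in K\text{ is dominated by some }y'\in K\text{ with }|y'-x|\ge\varepsilon.\tag{4}$$

(a) Put $\xi=-\sum_ip_i$. Let $y\in K$, $|y-x|\le\varepsilon/2$, and take $y'$ from (4). Since $P$ is injective,
$$\langle\xi,y'-y\rangle=\sum_i|\langle p_i,y'-y\rangle|\ge c|y'-y|\ge c\varepsilon/2,$$
where $c>0$ depends only on $P$.

(b) Now $x$ is efficient, so every point dominating it lies in $\Phi$. Hence $S(Px)\subset\Phi$, and (4) gives $\Phi\ne\{x\}$.

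If $l=1$, any $z\in\Phi\setminus\{x\}$ dominates all feasible points. Definition 2.2 then holds with $y'=z$, $\xi=z-x$, $\eta=|\xi|/2$ and $\delta=|\xi|^2/2$.

Let $\Phi\subset x+\mathbb Rd$ with $|d|=1$. By fact 1 there is a ball $V$ around $Px$ such that, for large $n$ and all $v\in V$, the set $S_n(v)$ lies within $\varepsilon/2$ of this line. By fact 3 it is then contained in the union of the half-spaces
$$\Pi^\pm=\{y:\pm\langle d,y-x\rangle\ge\varepsilon/2\}.$$
Being convex, it lies in just one of them. The two sets $\{v\in V:S_n(v)\subset\Pi^\pm\}$ are closed and partition $V$, so one of them equals $V$. Passing to a subsequence and changing the sign of $d$ if necessary, we get $S_n(v)\subset\Pi^+$ for all $n$ and all $v\in V$.

Let $y\in Z_\omega$ be so close to $x$ that $Py\in V$ and $|y-x|\le\varepsilon/4$. By facts 1 and 2, $y$ is dominated by a point $y'\in K\cap\Pi^+$. For this point $\langle d,y'-y\rangle\ge\varepsilon/4$. $\diamond$

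It remains to deal with sets $\Phi$ of larger dimension. Let $W_m(Z)$ be the set of $P\in\mathbb R^{m\times N}$ with the following property: for some $\lambda\ne0$ and some minimizer $x$ of $\langle P^\top\lambda,\cdot\rangle$ on $Z$, the set $\{y\in Z:Py=Px\}$ has dimension at least $2$.

The next lemma is of the type proved in [9,10], and the method is that of [9]. We include a proof of the form we need.

**Lemma 2.5** *$W_m(Z)$ is a countable union of bounded sets whose $\delta$-neighbourhoods have volume $O(\delta^2)$ as $\delta\to0$.*

Proof: Let $\epsilon_1,\epsilon_2$ be the standard basis of $\mathbb R^2$. Fix an integer $R$ and two distinct coordinates $\alpha,\beta$, and put $Z_R=Z\cap\mathbb B(0,R)$ and $\rho=1/R$. Let $W$ consist of the matrices $P$, $\|P\|\le R$, for which there are a unit vector $\lambda$, a minimizer $y$ of $\langle P^\top\lambda,\cdot\rangle$ on $Z_R$, and $d_1,d_2\in\ker P$ with
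$$y\pm\rho d_j\in Z_R,\qquad((d_j)_\alpha,(d_j)_\beta)=\epsilon_j\qquad(j=1,2).$$
These countably many sets $W$ cover $W_m(Z)$. Below, the constants depend only on $R,m,N$.

Let $\|P'-P\|<\delta\le1$ with $P\in W$. Denote the columns $\alpha,\beta$ of $P'$ by $-a_1,-a_2$, and let $P^0$ be $P'$ with these columns replaced by zero. Put $\pi(u)=(P^0u,u_\alpha,u_\beta)\in\mathbb R^{m+2}$ and $z=\pi(y)$. Then
$$\pi(d_j)=(a_j+P'd_j,\epsilon_j),\qquad|P'd_j|\le C\delta.$$
The vector $(\lambda,-\langle\lambda,a_1\rangle,-\langle\lambda,a_2\rangle)$ has norm at least $1$, and its product with $\pi(u)$ is $\langle\lambda,P'u\rangle$. So $z$ minimizes this product on $\pi(Z_R)$ up to $C\delta$.

For a suitable $C_1\ge1$, consider the convex body $K=\pi(Z_R)+\mathbb B(0,C_1\delta)$. It depends only on $P^0$ and $\delta$. With $M(z)=\{w:z\pm w\in K\}$ we obtain:

- $\rho(a_j,\epsilon_j)\in M(z)$ for $j=1,2$;
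- $\mathbb B(z,\delta)\subset K$, and $z$ is within $C_2\delta$ of a supporting hyperplane of $K$.

Fix $P^0$. Among all points with the second property choose a maximal family $z_1,\dots,z_q$ for which the sets $z_i+\frac14M_i$, where $M_i=M(z_i)$, are disjoint. By the symmetry of $M_i$, these sets lie in $K$ within $2C_2\delta$ of its boundary. The surface area of $K$ is bounded by a constant, so
$$\sum_i\operatorname{vol}M_i\le C\delta.$$

By maximality, $z+\frac14M(z)$ meets some $z_i+\frac14M_i$, say at $u=z+w/4=z_i+w_i/4$. From
$$u=\tfrac34z+\tfrac14(z+w),\qquad z_i=\tfrac45u+\tfrac15(z_i-w_i)$$
we get $M(z)\subset\frac43M(u)\subset2M_i$. Thus $(a_1,a_2)$ belongs to
$$\mathcal A_i=\{(a_1,a_2):\tfrac\rho2(a_j,\epsilon_j)\in M_i,\ j=1,2\}.$$

Let $L_i=\{a\in\mathbb R^m:(a,0)\in M_i\}$, and suppose that $\mathcal A_i$ contains a pair $(\bar a_1,\bar a_2)$. By convexity and symmetry,
$$\mathcal A_i\subset(\bar a_1+\tfrac4\rho L_i)\times(\bar a_2+\tfrac4\rho L_i).$$
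Also $M_i$ contains $L_i\times\{0\}$ and the points $\pm\frac\rho2(\bar a_j,\epsilon_j)$, whence $\operatorname{vol}_mL_i\le C\operatorname{vol}M_i$. Consequently
$$\sum_i\operatorname{vol}\mathcal A_i\le C\sum_i(\operatorname{vol}M_i)^2\le C\delta^2.$$
Integration over the bounded range of $P^0$ finishes the proof. $\diamond$

## 3 Covering of the ill-posed problems

We use two elementary facts. The product of a Lipschitz hypersurface with a Banach space is a Lipschitz hypersurface. The zero set of a nonzero polynomial lies on countably many Lipschitz hypersurfaces, by the implicit function theorem applied to its partial derivatives.

**Proposition 3.1** *Under (L), the set of ill-posed problems is a union $D'\cup D''$. Here $D'$ lies on countably many Lipschitz hypersurfaces, and for each $\omega$ the section $\{P:(\omega,P)\in D''\}$ has $\sigma$-finite measure $\mathcal H^{Nl-2}$. If (1) holds, one can take $D''=\emptyset$.*

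Proof: Let $x$ be lost at $\sigma=(\omega,P)$, and let $x$ minimize $\langle P^\top\lambda,\cdot\rangle$ for a weight $\lambda$. Put $I=\{i:\lambda_i>0\}$, and let $P_I$ consist of the rows with indices in $I$. Deleting criteria can only make $FW$ smaller, and $x\in FW(\omega,P_I)$. Hence $x$ is lost at $(\omega,P_I)$, and there it has a positive weight. By Lemma 2.4(b), either $(\omega,P_I)$ is one-sided, or
$$|I|\ge2\quad\text{and}\quad P_I\in W_{|I|}(Z_\omega).\tag{5}$$

Let $D'$ consist of the ill-posed problems for which some $(\omega,P_I)$ is one-sided, and let $D''$ be the rest. Lemma 2.3 gives the covering of $D'$.

By Lemma 2.5, each section of $D''$ is a countable union of bounded subsets of $\mathbb R^{l\times N}$ whose $\delta$-neighbourhoods have volume $O(\delta^2)$. Such a set can be covered by $O(\delta^{2-Nl})$ balls of radius $2\delta$. So its measure $\mathcal H^{Nl-2}$ is finite.

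If $l=1$ or $N=1$, then (5) is impossible. If $N=2$ or $N=3$, then (5) implies that two rows of $P$ are linearly dependent. If $l\ge N$, then by Lemma 2.4(a) every problem in $D''$ has $\operatorname{rank}P<N$. In the last two cases a fixed nonzero polynomial in $P$ vanishes on $D''$, so $D''$ can be added to $D'$. $\diamond$

Taking $\Omega=\{0\}$ we obtain the first main result.

**Theorem 3.2** *For every nonempty closed convex $Z\subset\mathbb R^N$ and every $l$, the set $D(Z)$ lies on countably many Lipschitz hypersurfaces, apart from a set of $\sigma$-finite measure $\mathcal H^{Nl-2}$. In particular it is countably $\mathcal H^{Nl-1}$-rectifiable. If (1) holds, the hypersurfaces cover all of $D(Z)$.*

Hypersurfaces are needed even for a segment $Z=[0,d]$. If $\langle p_1,d\rangle=0<\langle p_i,d\rangle$ for all $i\ge2$, then $d$ is lost.

**Theorem 3.3** *Let $T$ be any nonempty compact Hausdorff space. If (1) holds, then $D_T$ lies on countably many Lipschitz hypersurfaces of $\Theta$. For arbitrary $N$ and $l$ the same is true apart from a set whose sections with fixed $(B,b)$ have $\sigma$-finite measure $\mathcal H^{Nl-2}$.*

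Proof: Proposition 3.1 applies to the open set of problems satisfying the Slater condition. Every other consistent problem is a zero of one of the functions
$$\psi_R(\sigma)=\min_{|x|\le R}\max_{t\in T}\big(\langle B(t),x\rangle-b(t)\big),\qquad R=1,2,\dots$$
Each $\psi_R$ is Lipschitz, and $\psi_R(B,b+s,P)=\psi_R(B,b,P)-s$ for real $s$. So its zero set is a Lipschitz hypersurface. $\diamond$

More can be said for the feasible sets used in [4]. A set $Z$ has the property $(P^*)$ if, for any $x,z\in Z$ and every $v\in Z$ close enough to $x$, there is $\alpha>0$ with $v+\alpha(z-x)\in Z$. For such sets $F(P)$ is always closed [4, Lemma 2.9].

**Proposition 3.4** *Let $Z$ have the property $(P^*)$ and let $l$ be arbitrary. Outside the zero sets of countably many nonzero polynomials in $P$, we have $F(P)=FW(P)$, and $F(P_n)\to F(P)$ whenever $P_n\to P$.*

Proof: For $x\in Z$ consider the linear space
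$$L(x)=\{d:x\pm td\in Z\text{ for some }t>0\}.$$
Applying $(P^*)$ to the points $z=x\pm td$, where $d$ runs through a basis of $L(x)$, we get $L(v)\supset L(x)$ for $v\in Z$ near $x$. Thus $L$ is locally constant on each set $\{x:\dim L(x)=k\}$, and it takes only countably many values.

Let $P\in D(Z)$, and take $x$, $\lambda$, $I$ as in the proof of Proposition 3.1. By Lemma 2.4(b), the set $\{y\in Z:P_Iy=P_Ix\}$ has more than one point. Let $y$ be in its relative interior. Then $P_I$ is not injective on $L(y)$. It does not map $L(y)$ onto $\mathbb R^I$ either, since $\langle P^\top\lambda,\cdot\rangle$ vanishes on $L(y)$. So all maximal minors of $P_I|_{L(y)}$ vanish, and they are nonzero polynomials in $P$. The assertion now follows from Lemma 2.1 and the closedness of $F(P)$. $\diamond$

## 4 A non-$\sigma$-porous set of ill-posed problems

From now on $N\ge4$ and $2\le l<N$. We first construct a curve with Lipschitz derivative which passes through a non-$\sigma$-porous set of criteria. Then we construct a feasible set for which all these criteria are ill-posed.

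Let $n=N^2$. Denote by $\mathcal F$ the family of the compact sets
$$E(a,\varphi)=\Big\{a+\sum_{k\ge1}2^{-k}v_k:\ v_k\in\mathbb Z^n,\ \ \sum_{k\le m}\|v_k\|_1\le\varphi(m)\ \text{ for all }m\Big\},$$
where $a\in\mathbb R^n$ and $\varphi$ is nondecreasing and unbounded, with $0\le\varphi(m)\le\sqrt m$.

There are at most $(2nm+1)^{\sqrt m}$ admissible strings $(v_1,\dots,v_m)$, and the rest of the series is $O(m2^{-m})$. Hence every $E\in\mathcal F$ has *box dimension zero*: for each $\theta>0$ it can be covered by $O(r^{-\theta})$ balls of radius $r$.

The family has the following property.

**(F)** If $E\in\mathcal F$ meets an open set $U$, then $E\cap U$ contains some $E^*\in\mathcal F$ such that, for every $e\in E^*$ and $v\in\mathbb Z^n$, we have $e+2^{-m}v\in E$ for all large $m$.

To see this, truncate the series of a point of $E\cap U$ at a large index $m_0$, obtaining $a^*$. Put $\varphi^*(m)=\frac12\max\{\varphi(m)-\varphi(m_0),0\}$ and $E^*=E(a^*,\varphi^*)$. For $m\ge m_0$, the digit sums of a point of $E^*$, regarded as a point of $E$, are at most $\varphi(m)-\varphi^*(m)$. So $v$ may be added to the $m$-th digit as soon as $\varphi^*(m)\ge\|v\|_1$.

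In particular the members of $\mathcal F$ have no isolated points. The next proof follows Foran's lemma, see [14].

**Lemma 4.1** *Let $E\in\mathcal F$ and $\Psi:E\to\mathbb R^d$. Suppose that for each $e\in E$ there is a surjective linear map $\Lambda_e$ with*
$$\Psi(\tilde e)=\Psi(e)+\Lambda_e(\tilde e-e)+o(|\tilde e-e|)\qquad(\tilde e\in E,\ \tilde e\to e).$$
*Then $\Psi(E)$ is not $\sigma$-porous.*

Proof: Let $A_1,A_2,\dots$ be porous sets. It suffices to find $E=E_0\supset E_1\supset\dots$ in $\mathcal F$ with $\Psi(E_j)\cap A_j=\emptyset$. Then a point of $\bigcap_jE_j$ has its image outside $\bigcup_jA_j$.

If $\Psi(E_{j-1})\not\subset\overline{A_j}$, the continuity of $\Psi$ and (F) give $E_j$. Otherwise take $E_j=E_{j-1}^*$ with $U=\mathbb R^n$. For $e\in E_j$ we show that $A_j$ is not porous at $\Psi(e)$, which implies $\Psi(e)\notin A_j$.

Choose $\varrho>0$ such that every point of $\mathbb R^d$ is within $\varrho$ of $\Lambda_e\mathbb Z^n$. Let $c>0$ and $0<r_i=|a_i-\Psi(e)|\to0$. Choose integers $m_i$ with $cr_i/4<\varrho2^{-m_i}\le cr_i/2$. The vectors $2^{m_i}(a_i-\Psi(e))$ are bounded. So they are within $\varrho$ of $\Lambda_ev_i$, with $v_i$ taken from a finite subset of $\mathbb Z^n$.

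For large $i$ the point $\Psi(e+2^{-m_i}v_i)$ belongs to $\overline{A_j}$. Its distance from $a_i$ is at most $2^{-m_i}(\varrho+o(1))<cr_i$. Hence $\mathbb B(a_i,cr_i)$ meets $A_j$. $\diamond$

Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$.

**Lemma 4.2** *There are $\tau>0$ and a curve $g:[0,\tau]\to GL_N(\mathbb R)$ with Lipschitz derivative, $g(0)=I$ and $g'(0)=0$, having the following properties.*

*(a) For distinct $s,s_0\in[0,\tau]$, the last coordinate of $g(s_0)^{-1}g(s)(u_1+su_2)$ is nonzero.*

*(b) For any linearly independent $q_1,\dots,q_l\in\mathbb R^N$ and any $\tau'\in(0,\tau]$, the set $\{(g(s)q_1,\dots,g(s)q_l):0<s<\tau'\}$ is not $\sigma$-porous in $\mathbb R^{l\times N}$.*

Proof: 1. We first order a member of $\mathcal F$ by a linear functional, using the projection argument of [15]. Take $E_0\in\mathcal F$. The set $E_0-E_0$ has box dimension zero. So the set
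$$\{w\in E_0-E_0:\ 2^{-k-1}<|w|\le2^{-k}\}$$
contains a $4^{-k}$-net with $O(2^{k/100})$ points.

Choose a functional $\ell$ uniformly at random in the unit ball. For each point $w$ of the net, the probability that $|\ell(w)|\le2\cdot2^{-21k/20}$ is $O(2^{-k/20})$. By the Borel–Cantelli lemma, some $\ell$ satisfies $|\ell(w)|\ge|w|^{21/20}$ for all sufficiently small $w\in E_0-E_0$. By (F) there is $E\in\mathcal F$ of diameter at most $1$ with
$$|e-\tilde e|\le|\ell(e-\tilde e)|^{20/21}\qquad(e,\tilde e\in E).\tag{6}$$

Translate $E$ so that $X=\ell(E)$ has minimum $0$. Identify $\mathbb R^n$ linearly with the $N\times N$ matrices in such a way that $\ell(e)=e_{N1}$.

2. Let $\nu\mapsto e(\nu)$ be the inverse of $\ell|_E$. Extend it affinely over the gaps of $X$ to a continuous map on $[0,\max X]$. Then $e_{N1}(\nu)=\nu$. Put $\rho(\nu)=\operatorname{dist}(\nu,X)$. Since $X$ has box dimension zero, it is a null set and $\rho^{-\theta}$ is integrable for every $\theta<1$. By (6), $|e'|\le\rho^{-1/20}$ on the gaps.

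Each coordinate $f$ of $e$ maps $X$ onto a null set. Therefore, for $\nu_0<\nu$,
$$|f(\nu)-f(\nu_0)|\le\operatorname{meas}f([\nu_0,\nu])\le\int_{\nu_0}^\nu|f'|,$$
and $e$ is absolutely continuous.

Introduce the new variable $s(\nu)=\int_0^\nu\rho^{-3/4}$. Hölder's inequality with the exponents $5/4$ and $10$ gives, for $h=\nu-\nu_0$,
$$|s(\nu)-s(\nu_0)|\le C|h|^{1/5},\qquad\Big|\int_{\nu_0}^\nu|e'|\Big|\le C|h|^{9/10}.\tag{7}$$

Regard $w=\rho^{3/4}e'$ as a function of $s$, equal to $0$ on $s(X)$. It is continuous, because $|w|\le\rho^{7/10}$. On the gaps $e'$ is constant, so $|dw/ds|\le\rho^{1/2}|e'|\le1$ almost everywhere there. Hence $w$ is Lipschitz in $s$.

3. Let $\Lambda_s$ be the invertible linear map on matrices which replaces the entry $e_{N1}$ by $e_{N1}-se_{N2}$ and keeps the other entries. Define $g$ by
$$g'(s)=g(s)\Lambda_s(w(s)),\qquad g(0)=I.$$
Then $g(s)$ is invertible, $g'$ is Lipschitz and $g'(0)=0$.

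In the variable $\nu$ the equation reads $dg/d\nu=g\Lambda_{s(\nu)}(e')$. Put $s=s(\nu)$, $s_0=s(\nu_0)$ and $\Delta=e(\nu)-e(\nu_0)$. By (7),
$$g(s_0)^{-1}g(s)=I+\int_{\nu_0}^\nu\Lambda_{s(\cdot)}(e')+O(|h|^{9/5})=I+\Lambda_{s_0}(\Delta)+O(|h|^{11/10}),\tag{8}$$
uniformly in $\nu$ and $\nu_0$. By (7) and (8), the coordinate in (a) equals
$$h+(s-s_0)\Delta_{N2}+O(|h|^{11/10})=h+O(|h|^{11/10}).$$
So (a) holds for a small $\tau$.

4. Since $E$ has no isolated points, (F) gives $E^*\in\mathcal F$, $E^*\subset E$, on which $0<s(\ell(e))<\tau'$. Consider on $E^*$ the map
$$\Psi(e)=\big(g(s(\ell(e)))q_i\big)_{i\le l}.$$
Since $|h|\le|\Delta|$, formula (8) shows that $\Psi$ has the expansion required in Lemma 4.1, with the linear part
$$\Delta\mapsto\big(g(s_0)\Lambda_{s_0}(\Delta)q_i\big)_{i\le l}.$$
This map is surjective because the $q_i$ are independent. Lemma 4.1 gives (b). $\diamond$

We can now prove the second main result.

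**Theorem 4.3** *Let $N\ge4$ and $2\le l<N$. There is a set $Z\subset\mathbb R^N$, given by a continuous linear system on the cube $T=[-2,2]^{N-1}$ which satisfies the Slater condition, such that $D(Z)$ is not $\sigma$-porous.*

Proof: Take $g$ from Lemma 4.2 and put $\gamma(s)=g(s)(u_1+su_2)$. Then $\gamma(0)=u_1$ and $\gamma'(0)=u_2$. After decreasing $\tau$, we may assume that $\tau<1$ and that $\gamma(s)$ is a positive multiple of $(1,r(s),\Gamma(r(s)))$. Here $r$ is an increasing homeomorphism of $[0,\tau]$ onto $[0,r(\tau)]$, and the map $\Gamma$, with values in $\mathbb R^{N-2}$, has a Lipschitz derivative. Extend $\Gamma$ affinely to $\mathbb R$, keeping its derivative continuous.

1. *The feasible set.* Choose $\mu>\operatorname{Lip}\Gamma'$. For $t=(r,y)\in\mathbb R\times\mathbb R^{N-2}$ put
$$b(t)=\mu r^2+|y-\Gamma(r)|=\max_{|\zeta|\le1}\big(\mu r^2+\langle\zeta,y-\Gamma(r)\rangle\big).$$
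The functions under the maximum are convex and continuously differentiable. Hence $b$ is convex, and its subgradients at $t$ are the vectors
$$\big(2\mu r-\langle\zeta,\Gamma'(r)\rangle,\ \zeta\big),\tag{9}$$
where $\zeta$ attains the maximum. If $y\ne\Gamma(r)$, then $|\zeta|=1$. If $y=\Gamma(r)$, then $\zeta$ is any point of the unit ball.

Put $B(t)=-(1,t)$, so that
$$Z=\{(x_1,x')\in\mathbb R\times\mathbb R^{N-1}:\ x_1+\langle t,x'\rangle\ge-b(t)\text{ for all }t\in T\}.$$
The point $u_1$ is a Slater point. Let $t\in\operatorname{int}T$. By the subgradient inequality, the minimizers of $\langle(1,t),\cdot\rangle$ on $Z$ are exactly the points with
$$-x'\in\partial b(t),\qquad x_1=-b(t)-\langle t,x'\rangle.\tag{10}$$

2. *The criteria.* Let $q_1=u_1-u_2$, and let $q_i=u_1+u_i$ for $2\le i\le l$. These vectors are linearly independent. Their last coordinates vanish, since $l<N$. Let $P(s)$ have the rows $g(s)q_i$. Decreasing $\tau$ again, we may assume that each row is a positive multiple of some $(1,t)$ with $t\in\operatorname{int}T$. By Lemma 4.2(b), it suffices to prove that $P(s_0)\in D(Z)$ for every $s_0\in(0,\tau)$.

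The vector $\gamma(s_0)$ is a positive combination of the first two rows of $P(s_0)$. Put $r_0=r(s_0)$. Let $x$ be the point (10) which corresponds to $t=(r_0,\Gamma(r_0))$ and $\zeta=0$. Then $x\in FW(P(s_0))$ and $x'=(-2\mu r_0,0)$.

3. *The point $x$ is lost.* Let $P_k$ have the rows $g(s_0)(q_i+u_3/k)$, so that $P_k\to P(s_0)$. For every weight $\lambda$, the vector $g(s_0)^{-1}P_k^\top\lambda$ has a positive third coordinate. Its last coordinate is zero, since $N\ge4$.

It follows that $P_k^\top\lambda$ is not a positive multiple of any $\gamma(s)$, $s\in[0,\tau]$. For $s\ne s_0$ this is excluded by Lemma 4.2(a). For $s=s_0$ it is excluded because $u_1+s_0u_2$ has third coordinate zero.

Suppose that points $x^k\in FW(P_k)$ tend to $x$ along a subsequence. For large $k$, the point $x^k$ minimizes a functional $P_k^\top\lambda^k$ which is a positive multiple of $(1,r_k,y_k)$, with $(r_k,y_k)\in\operatorname{int}T$. By (9) and (10),
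$$\big(2\mu r_k-\langle\zeta_k,\Gamma'(r_k)\rangle,\ \zeta_k\big)\to(2\mu r_0,0).$$
Hence $\zeta_k\to0$ and $r_k\to r_0$. For large $k$ this gives $y_k=\Gamma(r_k)$ and $0<r_k<r(\tau)$. So $P_k^\top\lambda^k$ is a positive multiple of some $\gamma(s)$, a contradiction. Thus $x$ is lost at $P(s_0)$. $\diamond$

The lost points in this proof form a bounded set, and weak efficiency is a local property on convex sets. The conclusion therefore remains true for the convex body obtained by intersecting $Z$ with a large ball. Theorems 3.2 and 4.3 together answer our question.

**Corollary 4.4** *For given $N$ and $l$ the following are equivalent.*

*(i) For every nonempty closed convex $Z\subset\mathbb R^N$, the set $D(Z)$ lies on countably many Lipschitz hypersurfaces.*

*(ii) For every such $Z$, the set $D(Z)$ is $\sigma$-porous.*

*(iii) $l=1$, or $N\le3$, or $l\ge N$.*

By Proposition 3.4, the set in Theorem 4.3 cannot have the property $(P^*)$. The example concerns a fixed feasible set, and we have not decided whether the additional set in Theorem 3.3 is needed when the constraints vary too. We have also not decided whether, under (1), the hypersurfaces can be chosen delta-convex, as they can for one criterion and a fixed feasible set.
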